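\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{The Dictator Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Most Informative Function problem on products of high-dimensional spheres}
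\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kindler, O'Donnell, and Witmer showed that caps are the most informative subsets of a sphere among sets of a given measure. We ask the Courtade--Kumar question for a product of $n$ spheres $S^{d-1}$, each perturbed independently with correlation $\rho\in(0,1)$: is a hemisphere of one factor the most informative bit? We treat all $n$ at once, assuming that $d$ is large in terms of $\rho$. For Brownian noise the answer is yes. For Poisson-kernel noise, which is Boolean noise when $d=1$, there is a threshold $\rho_*\approx0.84$. Below it the answer is yes. Above it the answer is no, and majority is strictly better for every $n\ge2$.
\end{abstract}

\section{The Courtade--Kumar problem on a product of spheres}

In 2015, Kindler, O'Donnell, and Witmer~\cite{KOW15} carried the Most Informative Function problem of Courtade and Kumar~\cite{CK14} over to the sphere $S^{d-1}$. Their noise is given by the Poisson kernel $(1-\rho^2)/\|x-\rho y\|^d$. When $d=1$ this kernel equals $1+\rho xy$, the usual noise on one bit. So a sphere corresponds to a single coordinate of the Boolean cube, and the cube itself corresponds to a product of spheres.

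\begin{question}
Let $\bx=(\bx_1,\dots,\bx_n)$ be uniform on $(S^{d-1})^n$, and obtain $\by$ by applying noise to each $\bx_i$ independently. Among measurable $f\colon(S^{d-1})^n\to\{\pm1\}$, does the \emph{dictator} $\sgn\la x_1,e_1\ra$ maximize the mutual information $I(f(\bx);\by)$?
\end{question}

The natural competitor is \emph{majority}, $\sgn\sum_i\la x_i,e_1\ra$. As $d\to\infty$ the two become Gaussian halfspaces, and they tie.

We consider two kinds of noise, each with a parameter $\rho\in(0,1)$. \emph{Poisson noise} has the kernel above, and multiplies spherical harmonics of degree $j$ by $\rho^j$. \emph{Brownian noise} is the heat operator $e^{t\Delta}$ with $t=\ln(1/\rho)/(d-1)$, and multiplies them by $\rho^{j(j+d-2)/(d-1)}$. The two are presented as equivalent in~\cite{KOW15}. They agree on linear functions and have the same Gaussian limit, but we will see that they give different answers.

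Information is measured in nats. Let
\[
\Phi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t),\qquad\text{so that}\qquad\Phi'(t)=\tfrac12\ln\tfrac{1+t}{1-t}.
\]
If $\bP$ is the noise operator on the product, then
\begin{equation}\label{eq:info}
I(f(\bx);\by)=\E[\Phi(\bP f)]-\Phi(\E f).
\end{equation}
We write $\gamma$, $\varphi$, and $N$ for the standard Gaussian measure, density, and distribution function. Throughout, $\bZ\sim\gamma$ and $s=\sqrt{1-\rho^2}$.

\subsection{Prior work}

With $d=1$ and Poisson noise, the question is the Courtade--Kumar Conjecture. Samorodnitsky~\cite{Sam16} proved it for small $\rho$. Full proofs were announced in 2026 by Chen et al.~\cite{CGJ26}, Ky and Tran~\cite{KT26}, Mahdavifar and Beirami~\cite{MB26}, OpenAI~\cite{OAI26}, and Kramer and Saglam~\cite{KS26}. For $n=1$, and in Gaussian space, \cite{KOW15} shows that halfspaces are optimal at each fixed mean. The proof uses the rearrangement method of Baernstein and Taylor~\cite{BT76}. On a product, rearrangement makes $f$ monotone, but it says nothing about how many factors $f$ should use.

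The closest results on products of spheres concern perimeter. Barthe~\cite{Bar01} proved that a hemisphere of one factor has the least perimeter among sets of measure $1/2$, and Yu~\cite{Yu26} extended the optimality of one-factor sets to measures near $1/2$. Like the Boolean theorem, these results suggest that dictators should always win. We know of no earlier work on mutual information when $d,n\ge2$.

\section{The answer in high dimension}

Define
\[
\mu(z)=\frac{\varphi(z)}{N(z)(1-N(z))},\qquad A(\rho)=\E[\mu(\rho\bZ)].
\]
Let $\rho_*$ be the root in $(0,1)$ of
\begin{equation}\label{eq:F}
F(\rho)=(1-\rho^2)A(\rho)-(1+\rho^2)\rho A'(\rho).
\end{equation}
Lemma~\ref{lem:sign} shows that there is exactly one. Numerically $\rho_*\approx0.84$; the proofs do not use this value.

\begin{theorem}[Poisson noise]\label{thm:poisson}
For each $\rho\in(0,1)\setminus\{\rho_*\}$ there is $d_0(\rho)$ such that the following holds for all $d\ge d_0(\rho)$.
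\begin{enumerate}
\item[(a)] If $\rho<\rho_*$, then for every $n$ the dictator maximizes $I(f(\bx);\by)$. Up to null sets, every maximizer depends on only one factor.
\item[(b)] If $\rho>\rho_*$, then for every $n\ge2$ majority is strictly more informative than every function of one factor.
\end{enumerate}
\end{theorem}

\begin{theorem}[Brownian noise]\label{thm:brownian}
For each $\rho\in(0,1)$ there is $d_0(\rho)$ such that for all $d\ge d_0(\rho)$ and all $n$, the dictator maximizes $I(f(\bx);\by)$. Up to null sets, every maximizer depends on only one factor.
\end{theorem}

The optimality in these theorems is exact, $f$ may have any mean, and $d_0$ does not depend on $n$. We do not settle the cases $2\le d<d_0(\rho)$, or Poisson noise at $\rho=\rho_*$.

\paragraph{How the tie is broken.}
Let $G=G(\rho)$ be the information that one of two $\rho$-correlated standard Gaussians carries about the sign of the other. Put $\beta=0$ for Poisson noise and $\beta=\rho^2\ln\rho$ for Brownian noise, and let
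\begin{equation}\label{eq:c}
c=\frac{\varphi(0)\rho^2}{4s^3}\Bigl(s^4A(\rho)-(1-\rho^4+4\beta)\,\rho A'(\rho)\Bigr).
\end{equation}

\begin{theorem}\label{thm:expansion}
Fix $\rho\in(0,1)$ and either noise. There is $\kappa>0$ such that the following hold as $d\to\infty$, uniformly in $n$ and in unit vectors $a\in\R^n$.
\begin{enumerate}
\item[(a)] The function $\sgn\sum_ia_i\la x_i,e_1\ra$ has information $G+\frac cd\sum_ia_i^4+O(d^{-1-\kappa})$.
\item[(b)] The maximum of $I(f(\bx);\by)$ over all $f$ is $G+\frac1d\max\{c,c/n\}+O(d^{-1-\kappa})$.
\end{enumerate}
\end{theorem}

Thus when $c<0$, majority is optimal up to $O(d^{-1-\kappa})$, and functions of one factor fall short by order $1/d$ if $n\ge2$. Theorem~\ref{thm:poisson}(b) follows from this and the next lemma.

\begin{lemma}\label{lem:sign}
For Brownian noise, $c>0$. The function $F$ has a unique root $\rho_*$ in $(0,1)$, and for Poisson noise $c$ has the sign of $\rho_*-\rho$.
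\end{lemma}
\begin{proof}
The Gaussian hazard rate $R=\varphi/(1-N)$ satisfies $R(z)>z$, $0<R'<1$, and $R''>0$~\cite{Sam53}. Since $\mu(z)=R(z)+R(-z)$, the function $\mu$ is even and strictly convex, and $0\le z\mu'(z)\le|z|<\mu(z)$. Hence $A''>0$, and $0<\rho A'<A$ for $\rho>0$.

For Brownian noise, $\ln\rho^2<\rho^2-1$ gives $1-\rho^4+4\beta<s^4$, so $c>0$. For Poisson noise the bracket in~\eqref{eq:c} is $s^2F(\rho)$. We have $F(0)>0>F(1)$ and
\[
F'=-2\rho A-4\rho^2A'-(1+\rho^2)\rho A''<0.\qedhere
\]
\end{proof}

Informally, the $A$ term in~\eqref{eq:c} is the geometric advantage of a hemisphere over a Gaussian halfspace. The $A'$ term reflects the shape of the noise. Under Poisson noise the length of a step fluctuates, so a dictator sees slightly heavier-tailed noise than majority does. For $\rho$ near $1$ this costs more than the geometry gains.

\paragraph{The proof idea.}
We transport the problem to Gaussian space, where the noise operator becomes a perturbation of size $1/d$ of the Gaussian one, uniformly in $n$. The robust Borell theorem of Mossel and Neeman~\cite{MN15} puts every maximizer near a halfspace. An Edgeworth expansion then gives Theorem~\ref{thm:expansion}, and when $c>0$ it puts the maximizer near a dictator. It remains to argue locally; this two-step outline is familiar from~\cite{Sam16}. The local step is delicate because the Hessian at a dictator has eigenvalues of order $1/d$, which higher-order terms could overwhelm. We show that those terms nearly equal their Gaussian counterparts, and the Gaussian theorem controls their total.

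\paragraph{Conventions.}
From now on $\rho$ and the noise are fixed and $d$ is large. The positive constants $C$ and $\kappa$ may change from line to line, and never depend on $d$ or $n$. The notation $\tO$ hides a power of $\ln d$. A quantity is \emph{negligible} if it is $O(d^{-j})$ for every $j$. Unmarked norms are $L^2$ norms or $L^2$ operator norms.

\section{From spheres to Gaussian space}\label{sec:transfer}

\subsection{Rearranging each factor}

Let $S_if$ be obtained by replacing $f$, on each fiber in the $i$th factor, by its symmetric decreasing rearrangement about $e_1$. Rearrangement preserves pointwise order. Therefore $f^*=S_n\cdots S_1f$ is a nondecreasing function of the heights $\la x_i,e_1\ra$.

\begin{lemma}\label{lem:rearrange}
The maximum of the right side of~\eqref{eq:info} over $[-1,1]$-valued $f$ is attained by a $\pm1$-valued function. If $f$ is a $\pm1$-valued maximizer, then so is $f^*$. If moreover $f^*$ is a dictator of some factor, then $f$ depends only on that factor.
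\end{lemma}
\begin{proof}
The functional is weakly continuous, since $\bP$ is compact. It is convex, since it is the information of a randomized bit as a function of the channel. So its maximum is attained at an extreme point.

Both kernels are increasing functions of the inner product. For such kernels, rearranging two functions on a sphere does not decrease their pairing against the kernel~\cite{BT76}. Apply this to each pair of fibers of $f$ and $g=\Phi'(\bP f)$. Writing $\Phi^*$ for the Legendre transform, we get
\[
\E\Phi(\bP f)=\la g,\bP f\ra-\E\Phi^*(g)\le\la S_ig,\bP S_if\ra-\E\Phi^*(S_ig)\le\E\Phi(\bP S_if).
\]
The mean is unchanged, so $S_if$ is a maximizer if $f$ is.

For the last claim, it suffices to show that if $f$ is a maximizer and $S_jf$ is an unbiased function of the $i$th factor alone, then so is $f$. If $j\ne i$, the fibers being rearranged are constant and $f=S_jf$. If $j=i$, let $P_i$ be the noise in the $i$th factor only. Jensen's inequality and the case $n=1$ of the display give
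\[
\E\Phi(\bP f)\le\E\Phi(P_if)\le\E\Phi(P_iS_if)=\E\Phi(\bP S_if).
\]
Equality holds throughout. As $\Phi$ is strictly convex and the kernels are positive, $P_if$ does not depend on the other factors. Neither does $f$, because $P_i$ is injective.
\end{proof}

\subsection{The noise operator in Gaussian coordinates}

Let $T$ be the increasing map that takes $\gamma$ to the law of $\sqrt d\,\la\bx_1,e_1\ra$. Define $z_i$ by $T(z_i)=\sqrt d\,\la x_i,e_1\ra$. Functions of the heights become functions on $(\R^n,\gamma^n)$. The noise on one factor becomes an operator $K_d$ on $L^2(\gamma)$, whose kernel with respect to $\gamma$ satisfies $k_d(x,y)=k_d(y,x)=k_d(-x,-y)$.

Let $p(x,y)$ be the density of a $\rho$-correlated Gaussian pair. Let $K_\infty$ be the Gaussian noise operator, with kernel $k_\infty(x,y)=p(x,y)/(\varphi(x)\varphi(y))$. For $\bullet\in\{d,\infty\}$ set
\[
\bK_\bullet=K_\bullet^{\otimes n},\qquad\cI_\bullet(f)=\E\Phi(\bK_\bullet f)-\Phi(\E f),\qquad\cR=\cI_d-\cI_\infty.
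\]
The first correction to $p$ is described by the differential operator
\[
\cD=-\tfrac{\rho s^2}4\bigl(\partial_x^3\partial_y+\partial_x\partial_y^3\bigr)+\beta\,\partial_x^2\partial_y^2.
\]
We prove the next two lemmas in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:hyper}
For $q>1$ and $q^+=1+(q-1)/\rho^2$ we have $\|\bK_\bullet g\|_{q^+}\le\|g\|_q$. If $f$ is $\pm1$-valued and $|\E f|\le\frac12$, then $\E[(1-|\bK_\bullet f|)^{-\kappa}]\le C$. In particular, $\|\Phi'(\bK_\bullet f)\|_q\le C_q$ for all finite $q$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
The kernels and the map $T$ satisfy the following.
\begin{enumerate}
\item[(a)] For $|x|,|y|\le\ln d$, we have $k_d/k_\infty=1+\frac1d\,\frac{\cD p}{p}+\tO(d^{-3/2})$, and the first two $x$-derivatives of $k_d/k_\infty$ are $\tO(1/d)$.
\item[(b)] Uniformly for $|y|\le\frac12\ln d$, the integral $\int_{|x|>\ln d}k_\bullet(x,y)\,d\gamma(x)$ is negligible.
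\item[(c)] For $|x|\le1$ and all $y$, we have $|\partial_x\ln k_\bullet(x,y)|\le C(1+|y|)$.
\item[(d)] $\|T(\bZ)-\bZ\|=\tO(1/d)$.
\end{enumerate}
\end{lemma}

Let $D$ be the operator with kernel $\cD p(x,y)/(\varphi(x)\varphi(y))$. This kernel is a polynomial times $k_\infty$, so $D$ is Hilbert--Schmidt. Integration by parts gives
\begin{equation}\label{eq:D}
\la g,Df\ra=\iint\cD\bigl(f(x)g(y)\bigr)\,p(x,y)\,dx\,dy
\end{equation}
for polynomials $f$ and $g$. In particular $D$ is self-adjoint and $D1=0$. Let $\bD=\sum_iK_\infty^{\otimes(i-1)}\otimes D\otimes K_\infty^{\otimes(n-i)}$.

\begin{lemma}\label{lem:operator}
$\|\bD\|\le C$ and $\|\bK_d-\bK_\infty-\frac1d\bD\|=\tO(d^{-3/2})$.
\end{lemma}
\begin{proof}
First take $n=1$. On the box $|x|,|y|\le\ln d$, the kernel of the difference is $\tO(d^{-3/2})k_\infty$. The parts of the three operators outside the box have negligible norm. For $K_\bullet$ this follows from self-adjointness, H\"older's inequality, and Lemma~\ref{lem:hyper} with $q=2$. For $D$ it follows from the Gaussian decay of the integrand in the Hilbert--Schmidt norm.

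For general $n$, use the Efron--Stein decomposition of $L^2(\gamma^n)$. Each component is a $j$-fold tensor power of the mean-zero functions, and on mean-zero functions $K_\bullet$ has norm $\rho$. On such a component $\bD$ has norm at most $j\rho^{j-1}\|D\|$. Telescoping twice bounds the norm of the difference by
\[
j\rho^{j-1}\bigl\|K_d-K_\infty-\tfrac1dD\bigr\|+\tbinom j2\rho^{j-2}\|K_d-K_\infty\|^2.
\]
The coefficients are bounded in $j$.
\end{proof}

\section{The first-order term}

\subsection{The Gaussian problem}

We use two known results. The first is that for continuous convex $\Psi$ on $[-1,1]$, halfspaces maximize $\E\Psi(\bK_\infty f)$ among $\pm1$-valued $f$ of a given mean~\cite{Bor85,KOW15}. The second is the robust version for noise stability~\cite{MN15}: if $f$ is unbiased and $\|\bK_\infty f\|^2$ is within $\delta$ of its value for an unbiased halfspace, then $f$ differs from a halfspace on a set of measure at most $C\delta^\kappa$. Here $C$ and $\kappa$ depend only on $\rho$.

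For a unit vector $a$, write $h_a(z)=\sgn\la a,z\ra$. Also let $J(z)=\varphi(z)\mu(z)=R(z)R(-z)$. Since $R'$ is increasing, $R'<1$, and $R'(0)=2/\pi$, we have
\begin{equation}\label{eq:J}
(\ln J)''(z)=R'(z)+R'(-z)-2<-\tfrac13.
\end{equation}

\begin{lemma}\label{lem:gauss}
Every $f\colon\R^n\to\{\pm1\}$ has $\cI_\infty(f)\le G$. If $\cI_\infty(f)\ge G-\delta$, then $\|f-h_a\|\le C\delta^\kappa$ for some $a$.
\end{lemma}
\begin{proof}
Let $G_t$ be the information of $\sgn(z_1-t)$. Differentiating in the correlation and integrating by parts gives
\[
G_t=\int_0^\rho\frac r{1-r^2}\,\E\Bigl[J\Bigl(\frac{r\bZ-t}{\sqrt{1-r^2}}\Bigr)\Bigr]dr.
\]
Convolving with a Gaussian of variance $r^2$ turns a bound $(\ln g)''\le-1/v$ into the bound $-1/(v+r^2)$~\cite{BL76}. By~\eqref{eq:J}, the logarithm of the expectation therefore has second derivative at most $-1/3$ in $t$. It is also even in $t$, so $G_t\le e^{-t^2/6}G$.

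This proves the first claim. It also shows that $|\E f|\le C\sqrt\delta$ in the second. Because $\Phi(t)-t^2/2$ is convex, $\|\bK_\infty f\|^2$ is within $2\delta$ of its value for a halfspace with the same mean as $f$. Change $f$ on a set of measure $O(\sqrt\delta)$ to make it unbiased, and apply~\cite{MN15}. The resulting halfspace has mean $O(\delta^\kappa)$, so we may move its boundary to the origin.
\end{proof}

Let $g=\Phi'(K_\infty\sgn)$ and $w_\infty=K_\infty g$. Since $K_\infty\sgn(y)=2N(\rho y/s)-1$, we have $g'(y)=\frac\rho{2s}\mu(\rho y/s)$. Using $A'(\rho)=\rho\,\E\mu''(\rho\bZ)$, we find
\begin{equation}\label{eq:w}
w_\infty'(x)=\frac{\rho^2}{2s}\,\E\,\mu\Bigl(\frac{\rho^2x}s+\rho\bZ\Bigr),\qquad w_\infty'(0)=\frac{\rho^2A}{2s},\qquad w_\infty'''(0)=\frac{\rho^5A'}{2s^3}.
\end{equation}

\subsection{Comparing the two functionals}

\begin{lemma}\label{lem:compare}
If $f$ is $\pm1$-valued and $\|f-h_a\|\le\frac12$, then
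\[
\cR(f)=\frac cd\sum_ia_i^4+O\Bigl(\frac1d\bigl(\tfrac1d+\|f-h_a\|\bigr)^\kappa\Bigr).
\]
\end{lemma}
\begin{proof}
By convexity, $\cR(f)$ lies between the two numbers $\la\Phi'(\bK_\bullet f),(\bK_d-\bK_\infty)f\ra$, $\bullet\in\{d,\infty\}$. For $u,v\in(-1,1)$ and $0<\kappa\le1$,
\[
|\Phi'(u)-\Phi'(v)|\le\ln\Bigl(1+\frac{|u-v|}{1-\max\{|u|,|v|\}}\Bigr)\le\frac1\kappa\Bigl(\frac{|u-v|}{1-\max\{|u|,|v|\}}\Bigr)^\kappa.
\]
Put $g_a(z)=g(\la a,z\ra)=\Phi'(\bK_\infty h_a)$. For small $\kappa$, Cauchy--Schwarz and Lemmas~\ref{lem:hyper} and~\ref{lem:operator} give
\[
\|\Phi'(\bK_\bullet f)-g_a\|\le C\bigl(\tfrac1d+\|f-h_a\|\bigr)^\kappa.
\]
By Lemma~\ref{lem:operator}, both numbers equal $\frac1d\la g_a,\bD h_a\ra$ up to the stated error.

Every term of $\cD$ has four derivatives. So~\eqref{eq:D} and the chain rule give
\[
\la g_a,\bD h_a\ra=\Bigl(\sum_ia_i^4\Bigr)\la Dg,\sgn\ra.
\]
This holds first with polynomials in place of $g$ and $\sgn$, and then by approximation in $L^2$.

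To evaluate it, let $\partial^*v=xv-v'$, so that $\la\partial^*v,\sgn\ra=2\varphi(0)v(0)$. The derivatives of $g$ grow polynomially, and $K_\infty g^{(j)}=\rho^{-j}w_\infty^{(j)}$. Hence
\[
Dg=-\tfrac{\rho s^2}4\bigl(\rho^{-1}\partial^{*3}w_\infty'+\rho^{-3}\partial^*w_\infty'''\bigr)+\beta\rho^{-2}\partial^{*2}w_\infty''.
\]
Since $\partial^*v(0)=-v'(0)$ and $\partial^{*2}v(0)=v''(0)-v(0)$, we obtain
\[
\la Dg,\sgn\ra=\tfrac{\varphi(0)}2\bigl(s^2w_\infty'(0)-\rho^{-2}(1-\rho^4+4\beta)w_\infty'''(0)\bigr).
\]
By~\eqref{eq:w}, this is $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
(a) In Gaussian coordinates the function is $f=\sgn(\ell+\eta)$, where $\ell=\la a,z\ra$ and $\eta=\sum_ia_i(T(z_i)-z_i)$. It is unbiased, and $\|\eta\|=\tO(1/d)$ by Lemma~\ref{lem:kernel}(d). It agrees with $h_a$ outside the event $\Omega=\{|\ell|\le|\eta|\}$. Splitting according to whether $|\ell|\le d^{-2/3}$ gives
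\[
\Pr[\Omega]=\tO(d^{-2/3}),\qquad\E[(|\ell|+\ell^2)1_\Omega]=\tO(d^{-4/3}).
\]
By~\eqref{eq:w}, $|w_\infty(\ell)|\le C(|\ell|+\ell^2)$. Convexity now gives
\[
G\ge\cI_\infty(f)\ge G+\la w_\infty(\ell),f-h_a\ra\ge G-\tO(d^{-4/3}),
\]
and Lemma~\ref{lem:compare} finishes the proof.

(b) The lower bound comes from (a). For the upper bound, take a rearranged maximizer $f$. As $\Phi$ is $\frac12$-H\"older, Lemma~\ref{lem:operator} shows that $|\cR|\le Cd^{-1/2}$ for all $\pm1$-valued functions. Comparing with the dictator gives $\cI_\infty(f)\ge G-Cd^{-1/2}$. By Lemmas~\ref{lem:gauss} and~\ref{lem:compare}, there is $a$ with
\begin{equation}\label{eq:near}
\|f-h_a\|\le d^{-\kappa},\qquad\cI_d(f)\le G+\frac cd\sum_ia_i^4+O(d^{-1-\kappa}).
\end{equation}
Finally, $1/n\le\sum_ia_i^4\le1$.
\end{proof}

\section{The neighborhood of a dictator}

Up to a null set, a monotone $\pm1$-valued function has the form $f_\tau(z)=\sgn(z_1-\tau)$, where $\tau=\tau(z_2,\dots,z_n)\in[-\infty,\infty]$. The dictator is $f_0$. Put $\bar\tau=\min\{|\tau|,1\}$, and let $\bK'_\bullet$ be the noise operator in the coordinates $2,\dots,n$. Define
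\[
u_\bullet=K_\bullet\sgn,\qquad m_\bullet=1-|u_\bullet|,\qquad w_\bullet=K_\bullet\Phi'(u_\bullet),\qquad v_\bullet(y,t)=-2\int_0^tk_\bullet(x,y)\,d\gamma(x).
\]
Then $\bK_\bullet f_\tau(y,\cdot)=u_\bullet(y)+\bK'_\bullet[v_\bullet(y,\tau)]$.

We record three consequences of Lemma~\ref{lem:kernel}. First, $1\pm u_\bullet(y)=2\int_{\pm x>0}k_\bullet(x,y)\,d\gamma(x)$. Restricting this integral to $|x|\le1/(1+|y|)$ and using part (c) gives
\begin{equation}\label{eq:hazard}
k_\bullet(x,y)\le C(1+|y|)\,e^{C(1+|y|)|x|}\,m_\bullet(y)\qquad\text{for $|x|\le1$ and all $y$.}
\end{equation}
Second, let $L=10\sqrt{\ln d}$. For $|y|\le L$ we have $m_\infty(y)\ge d^{-C}$, so parts (a) and (b) give
\begin{equation}\label{eq:relative}
\frac{1\pm u_d(y)}{1\pm u_\infty(y)}=1+\tO(1/d)\qquad\text{for $|y|\le L$.}
\end{equation}
Third, let $w^L_\bullet(x)=\int_{|y|\le L}k_\bullet(x,y)\Phi'(u_\bullet(y))\,d\gamma(y)$. Both $w_\bullet$ and $w_\bullet^L$ are odd, and on $[-1,1]$,
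\begin{equation}\label{eq:wL}
\|w_\bullet-w^L_\bullet\|_{C^1}=O(d^{-10}),\qquad\|w^L_\infty\|_{C^2}=\tO(1),\qquad\|w^L_d-w^L_\infty\|_{C^2}=\tO(1/d).
\end{equation}
The first estimate follows from H\"older's inequality, because $k_\bullet+|\partial_xk_\bullet|\le e^{C(1+|y|)}$, $\|\Phi'(u_\bullet)\|\le C$, and $\gamma(|y|>L)\le d^{-50}$. The other two follow from part (a) and~\eqref{eq:relative}.

\subsection{The threshold of a maximizer has light tails}

\begin{lemma}\label{lem:moments}
If $f_\tau$ is a maximizer and $|\E f_\tau|\le\frac12$, then $\|\bar\tau\|_q\le C_q\|\bar\tau\|_2$ for all finite $q$.
\end{lemma}
\begin{proof}
We drop the subscript $d$ and write $f=f_\tau$. Put
\[
\sigma=\bK'\bar\tau,\qquad\Gamma(y,\cdot)=\Phi'(\bK f(y,\cdot))-\Phi'(u(y)).
\]
By~\eqref{eq:hazard}, there is $\Lambda=C(1+|y|)\ge1$ such that $|v(y,t)|\le\Lambda m(y)|t|$ for $|t|\le1/\Lambda$. It follows that
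\[
|v(y,\tau)|\le2\Lambda\bar\tau,\qquad1\pm\bigl(u+v(y,\tau)\bigr)\ge(1\pm u)(1-\Lambda\bar\tau),
\]
since both are trivial when $\Lambda\bar\tau\ge1$. Applying $\bK'$ gives $|\bK f-u|\le2\Lambda\sigma$ and $1\pm\bK f\ge(1\pm u)(1-\Lambda\sigma)$. Where $\Lambda\sigma\le\frac12$, these imply $m|\Gamma|\le4\Lambda\sigma$. Elsewhere $m|\Gamma|\le2\Lambda\sigma|\Gamma|$. Using~\eqref{eq:hazard} again, for $|x|\le1$ we get
\[
|\bK\Gamma(x,\cdot)|\le\bK'[\sigma\,\Xi],\qquad\text{where}\quad\Xi=\int e^{C(1+|y|)}\bigl(1+|\Gamma(y,\cdot)|\bigr)\,d\gamma(y).
\]
By Lemma~\ref{lem:hyper}, $\|\Xi\|_q\le C_q$ for all finite $q$.

Now we use maximality among $[-1,1]$-valued functions. For fixed $d$ and $n$, the function $\bK f$ is bounded away from $\pm1$, so we may take the first variation. It gives $fW\ge0$ almost everywhere, where $W$ is the continuous function
\[
W=\bK\Phi'(\bK f)-\Phi'(\E f)=w(z_1)+\bK\Gamma-\Phi'(\E f).
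\]
On almost every fiber with $\tau>0$, we therefore have $W\le0$ at $z_1=\bar\tau$. Likewise $W\ge0$ at $z_1=-\bar\tau$ when $\tau<0$. By~\eqref{eq:w} and~\eqref{eq:wL}, $w$ is odd and $w'\ge\kappa$ on $[-1,1]$. Also $|\Phi'(\E f)|\le C\|\bar\tau\|_1$. Hence
\[
\bar\tau\le C\,\bK'[\sigma\,\Xi]+C\|\bar\tau\|_1.
\]
Hypercontractivity, H\"older's inequality, and hypercontractivity again give
\[
\|\bK'[\sigma\,\Xi]\|_{q^+}\le\|\sigma\,\Xi\|_q\le C_q\|\sigma\|_{q^+}\le C_q\|\bar\tau\|_q.
\]
So $\|\bar\tau\|_{q^+}\le C_q\|\bar\tau\|_q$. Iterate this, starting from $q=2$.
\end{proof}

\subsection{The second-order expansion}

The Hessian at the dictator is the quadratic form
\[
H_\bullet(\tau)=-M_\bullet\|\tau\|^2+B_\bullet\|\bK'_\bullet\tau\|^2-\tfrac1\pi(\E\tau)^2,
\]
where
\[
M_\bullet=\varphi(0)w_\bullet'(0),\qquad B_\bullet=\int\frac{k_\bullet(0,y)^2}{\pi(1-u_\bullet(y)^2)}\,d\gamma(y).
\]
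Let $Q=H_d-H_\infty$, and let $\tau^{=1}$ be the degree-$1$ Hermite part of $\tau$.

\begin{lemma}\label{lem:hessian}
For $\tau\in L^2$ we have $H_\infty(\tau)\le-\kappa\|\tau-\tau^{=1}\|^2$ and $|Q(\tau)|\le\tO(1/d)\|\tau\|^2$. There is a number $\lambda_d$, independent of $n$, such that $Q(\tau)=\lambda_d\|\tau\|^2$ whenever $\tau=\tau^{=1}$.
\end{lemma}
\begin{proof}
Direct calculation gives $B_\infty=\frac1{2s^2}\E J(\rho\bZ/s)=\frac{\varphi(0)}{2s}A$. By~\eqref{eq:w}, $M_\infty=\rho^2B_\infty$. So the eigenvalue of $H_\infty$ in degree $j\ge1$ is $B_\infty(\rho^{2j}-\rho^2)$. In degree $0$ it is $\frac12(\E J(\rho\bZ/s)-J(0))$, which is negative by~\eqref{eq:J}.

By~\eqref{eq:hazard}--\eqref{eq:wL} and Lemma~\ref{lem:kernel}(a), both $M_d-M_\infty$ and $B_d-B_\infty$ are $\tO(1/d)$. With Lemma~\ref{lem:operator}, this bounds $Q$. The last claim holds because the functions $\bK_\bullet'z_i$ are orthogonal and have a common norm that does not depend on $n$.
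\end{proof}

Call $\tau$ \emph{tame} if $\eps=\|\bar\tau\|_2$ satisfies $0<\eps\le d^{-\kappa_0}$, and $\|\bar\tau\|_q\le C_q\eps$ for all finite $q$. Here $\kappa_0>0$ and the $C_q$ are independent of $d$ and $n$, and the constants below may depend on them. Let $\hat\tau$ be $\tau$ clipped to $[-b,b]$, where $b=\sqrt\eps$.

\begin{lemma}\label{lem:taylor}
If $\tau$ is tame, then $\|\hat\tau\|=(1+o(1))\eps$, and
\begin{align}
\cI_\infty(f_\tau)-G&=H_\infty(\hat\tau)+O(d^{-\kappa}\eps^2),\label{eq:t1}\\
\cR(f_\tau)-\cR(f_0)&=Q(\hat\tau)+O(d^{-1-\kappa}\eps^2).\label{eq:t2}
\end{align}
\end{lemma}
\begin{proof}
Markov's inequality gives $\Pr[\tau\ne\hat\tau]\le C_q^q\eps^{q/2}$ for every $q$, which proves the first claim. Since $\Phi$ is $\frac12$-H\"older and $\eps\le d^{-\kappa_0}$, a large fixed $q$ shows that clipping changes each $\cI_\bullet$ by $O(d^{-2}\eps^2)$. So we may replace $\tau$ by $\hat\tau$ and assume that $|\tau|\le b$ and $\|\tau\|\le\eps$.

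Call a pair of errors $(E_d,E_\infty)$ \emph{acceptable} if
\[
E_\bullet=\tO(b+d^{-2})\eps^2\qquad\text{and}\qquad E_d-E_\infty=\tO(b/d+d^{-2})\eps^2.
\]
It suffices to show that $\cI_\bullet(f_\tau)-\cI_\bullet(f_0)=H_\bullet(\tau)$ up to acceptable errors. With $\mathcal B(u,v)=\Phi(u+v)-\Phi(u)-\Phi'(u)v$, this difference equals
\[
-2\,\E\int_0^\tau w_\bullet\,d\gamma\;+\;\int\E\,\mathcal B\bigl(u_\bullet(y),\bK'_\bullet[v_\bullet(y,\tau)]\bigr)\,d\gamma(y)\;-\;\Phi(\E f_\tau).
\]
By~\eqref{eq:wL} and Taylor's theorem, the first term is $-M_\bullet\|\tau\|^2$ up to acceptable errors. The last term does not depend on $\bullet$, and it is $-\frac1\pi(\E\tau)^2+O(b\eps^2)$.

Consider the middle term. Since $\mathcal B$ is a relative entropy, it is bounded by the corresponding $\chi^2$-divergence: $0\le\mathcal B(u,v)\le v^2/(1-u^2)$. By~\eqref{eq:hazard}, the range $|y|>L$ therefore contributes $O(d^{-10}\eps^2)$. The same range contributes $O(d^{-10})$ to $B_\bullet$.

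Now fix $|y|\le L$. For $|t|\le b$, write
\[
v_\bullet(y,t)=-2\varphi(0)k_\bullet(0,y)\,\bigl(t+e_\bullet(t)\bigr).
\]
Lemma~\ref{lem:kernel}(a) and (c) give $e_\bullet(t)=\tO(t^2)$ and $e_d(t)-e_\infty(t)=\tO(t^2/d)$. Let $V_\bullet=\bK'_\bullet[\tau+e_\bullet(\tau)]$. Then $|V_\bullet|\le2b$ and $\|V_\bullet\|\le2\eps$, and $\|V_d-V_\infty\|=\tO(\eps/d)$ by Lemma~\ref{lem:operator}. The same bounds show that the errors
\[
\|V_\bullet\|^2-\|\bK'_\bullet\tau\|^2=\bigl\la2\tau+e_\bullet(\tau),\,(\bK'_\bullet)^2e_\bullet(\tau)\bigr\ra
\]
are acceptable.

With $\psi(r)=(1+r)\ln(1+r)-r$, we have
\[
\mathcal B(u,v)=\tfrac{1+u}2\,\psi\bigl(\tfrac v{1+u}\bigr)+\tfrac{1-u}2\,\psi\bigl(\tfrac{-v}{1-u}\bigr).
\]
The ratios $k_\bullet(0,y)/(1\pm u_\bullet(y))$ are $\tO(1)$ by~\eqref{eq:hazard}. Their values for $d$ and $\infty$ differ by $\tO(1/d)$, by~\eqref{eq:relative} and Lemma~\ref{lem:kernel}(a). As $\psi$ is analytic near $0$, for real $|V|\le2b$ we get
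\[
\mathcal B\bigl(u_\bullet,-2\varphi(0)k_\bullet(0,y)V\bigr)=\frac{k_\bullet(0,y)^2}{\pi(1-u_\bullet^2)}\,V^2+\omega_\bullet(V),
\]
where $\omega_\bullet=\tO(|V|^3)$, $\omega_\bullet'=\tO(V^2)$, and $\omega_d-\omega_\infty=\tO(|V|^3/d)$. Hence $\E|\omega_\bullet(V_\bullet)|=\tO(b\eps^2)$. By Cauchy--Schwarz,
\[
\E|\omega_d(V_d)-\omega_\infty(V_\infty)|\le\tO(b\eps^2/d)+\tO(b\eps)\|V_d-V_\infty\|=\tO(b\eps^2/d).
\]
The coefficient of $V^2$ is $\tO(1)$, and its two values differ by $\tO(1/d)$, so multiplying by it preserves acceptability. All these bounds are uniform in $|y|\le L$. Integrating over $y$ shows that the middle term is $B_\bullet\|\bK'_\bullet\tau\|^2$ up to acceptable errors.
\end{proof}

We can read off $\lambda_d$ by testing on a tilted halfspace.

\begin{lemma}\label{lem:lambda}
$\lambda_d=(-2c+o(1))/d$.
\end{lemma}
\begin{proof}
Take $n=2$ and $\tau=\delta z_2$ with $\delta=d^{-\kappa/4}$, where $\kappa$ is the exponent in Lemma~\ref{lem:compare}. Then $f_\tau=h_a$ with $\sum_ia_i^4=1-2\delta^2/(1+\delta^2)^2$. That lemma gives $\cR(f_\tau)-\cR(f_0)=(-2c+o(1))\delta^2/d$. On the other hand, $\tau$ is tame and $\|\tau-\hat\tau\|$ is negligible. So by~\eqref{eq:t2}, the same difference is $(\lambda_d+o(1/d))\delta^2$.
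\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:poisson}(a) and~\ref{thm:brownian}]
In both cases $c>0$, by Lemma~\ref{lem:sign}. By Lemma~\ref{lem:rearrange}, it suffices to show that every rearranged maximizer $f$ is a dictator.

Comparing~\eqref{eq:near} with the value of the dictator gives $\sum_ia_i^4\ge1-O(d^{-\kappa})$. After permuting the factors, $a_1^2\ge1-O(d^{-\kappa})$, and $a_1>0$ since $f$ is nondecreasing. Write $f=f_\tau$. Then
\[
\eps=\|\bar\tau\|\le C\|f-f_0\|=O(d^{-\kappa}).
\]
Suppose that $\eps>0$. By Lemma~\ref{lem:moments}, $\tau$ is tame. Maximality and~\eqref{eq:t2} give
\begin{equation}\label{eq:final}
0\le\cI_d(f_\tau)-\cI_d(f_0)=\bigl(\cI_\infty(f_\tau)-G\bigr)+Q(\hat\tau)+O(d^{-1-\kappa}\eps^2).
\end{equation}

We use this twice. First, substituting~\eqref{eq:t1} shows that $H_\infty(\hat\tau)\ge-O(d^{-\kappa}\eps^2)$. By Lemma~\ref{lem:hessian}, $\|\hat\tau-\hat\tau^{=1}\|=O(d^{-\kappa}\eps)$. Since $Q$ has norm $\tO(1/d)$, Lemma~\ref{lem:lambda} yields
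\[
Q(\hat\tau)=\lambda_d\|\hat\tau^{=1}\|^2+o(\eps^2/d)=(-2c+o(1))\,\eps^2/d.
\]
Second, $\cI_\infty(f_\tau)\le G$ by Lemma~\ref{lem:gauss}, with no error term. So the right side of~\eqref{eq:final} is negative once $d\ge d_0(\rho)$, a contradiction. Thus $\tau=0$ almost everywhere.
\end{proof}

\appendix
\section{Proofs deferred from Section~\ref{sec:transfer}}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:hyper}}

For one factor, the first claim is the hypercontractive inequality of Beckner~\cite{Bec92} for Poisson noise, of Mueller and Weissler~\cite{MW82} for Brownian noise, and of Nelson for Gaussian noise. It tensorizes.

The second claim follows from reverse hypercontractivity, and we recall the derivation from~\cite{MOS13}. Each noise is a symmetric Markov semigroup in the time $t=\ln(1/\rho)$. Let $\mathcal E$ be its Dirichlet form on the product. Hypercontractivity gives $\Ent(g^2)\le2\mathcal E(g,g)$. For $g>0$ and $0\ne q<1$, Cauchy--Schwarz applied to $\int x^{q/2-1}dx$ gives
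\[
-\mathcal E(g,g^{q-1})\ge\tfrac{4(1-q)}{q^2}\,\mathcal E(g^{q/2},g^{q/2}).
\]
Let $g_t$ be the evolution of a function bounded away from $0$ and $\infty$, and let $q'=-2(1-q)$. Then
\[
\E[g_t^q]\cdot\frac d{dt}\ln\|g_t\|_{q}=\frac{q'}{q^2}\Ent(g_t^q)-\mathcal E(g_t,g_t^{q-1})\ge0.
\]
By continuity at $q=0$ and approximation, $\|\bK_\bullet g\|_{q_1}\ge\|g\|_{q_0}$ for bounded $g\ge0$ whenever $1-q_1=(1-q_0)/\rho^2>0$. Take $q_0=s^2/2$, so that $q_1<0$. Take $g=(1\pm f)/2$, so that $\|g\|_{q_0}\ge4^{-1/q_0}$. This proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

For $\bullet=\infty$ the claims follow from the explicit kernel, so consider one sphere.

\paragraph{The angle.}
Let $\cK(\theta)$ be the noise kernel as a function of the angle. We have
\begin{equation}\label{eq:lip}
|(\ln\cK)'|\le Cd,\qquad\text{and hence}\qquad e^{-Cd}\le\cK\le e^{Cd}.
\end{equation}
For Poisson noise this follows by differentiation. For Brownian noise, Hamilton's estimate~\cite{Ham93} says that a positive solution of the heat equation on the sphere has $\nabla^2\ln\cK\ge-1/(2t)$ at time $t$. Since $(\ln\cK)'$ vanishes at $0$ and $\pi$, it is at most $\pi/(2t)\le Cd$ in absolute value.

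Let $\br=\la\bx_1,\by_1\ra$. Its density is $O(\sqrt d)(1-r^2)^{(d-3)/2}\cK$. Where $1-r^2$ is below a small constant, the middle factor outweighs the bound in~\eqref{eq:lip}, so $\E[(1-\br^2)^{-3}]\le C$. The eigenvalues in degrees $1$ and $2$ are $\E\br$ and $(d\,\E\br^2-1)/(d-1)$. Therefore
\[
\E\br=\rho,\qquad\Var\br=\frac{s^2+2\beta}d+O(d^{-2}).
\]
We also have $\Pr[|\br-\rho|>\delta]\le C\sqrt d\,e^{-\kappa d\delta^2}$. For Poisson noise, this holds because the identity $1-2\rho r+\rho^2=1-r^2+(r-\rho)^2$ bounds the density by $C\sqrt d\,(1-(r-\rho)^2/4)^{(d-3)/2}$. For Brownian noise, $\br/\rho$ is the final value of a continuous martingale that starts at $1$ and has quadratic variation at most $C/d$.

\paragraph{The marginal.}
Let $\varphi_d(x)\propto(1-x^2/d)_+^{(d-3)/2}$ be the density of $\sqrt d\,\la\bx_1,e_1\ra$. Its tail beyond $x\ge0$ is at most $e^{-x^2/2}$, so $|T(x)|\le C(1+|x|)$ everywhere. Let $\mathrm{He}_j$ denote the monic Hermite polynomials. For $|x|\le3\ln d$, Taylor expansion gives
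\[
\varphi_d=\varphi\cdot\Bigl(1-\frac{\mathrm{He}_4}{4d}+\tO(d^{-2})\Bigr).
\]
Integrating, the tail beyond $x\in[0,2\ln d]$ is $(1-N(x))(1+\tO(d^{-2}))-\mathrm{He}_3(x)\varphi(x)/(4d)$. Invert this and use $T'=\varphi/\varphi_d(T)$. For $|x|\le\ln d$ we get
\begin{equation}\label{eq:T}
T=x-\frac{\mathrm{He}_3}{4d}+\tO(d^{-2}),\qquad T'=1-\frac{\mathrm{He}_3'}{4d}+\tO(d^{-2}),\qquad T''=\tO(1/d).
\end{equation}
This proves (d).

Next write $\bx_1=\br\by_1+\sqrt{1-\br^2}\,\boldsymbol\nu$, where $\boldsymbol\nu$ is a uniform unit vector orthogonal to $\by_1$. In Gaussian coordinates, $|T(x)|\le|T(y)|+\sqrt d\,|\la\boldsymbol\nu,e_1\ra|$. Given $\by_1$, the last term exceeds $\delta$ with probability at most $2e^{-\delta^2/3}$. With~\eqref{eq:T}, this proves (b).

\paragraph{The joint density.}
Given $\br=r$, the two heights multiplied by $\sqrt d$ are distributed as $(\zeta_1,\,r\zeta_1+\sqrt{1-r^2}\,\zeta_2)$, where $\zeta\in\R^2$ has density
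\[
\frac{d-2}{2\pi d}\Bigl(1-\frac{|\zeta|^2}d\Bigr)_+^{(d-4)/2}.
\]
For $|\zeta|\le C\ln d$, the ratio of this to the standard Gaussian density is $1-\frac1{4d}(|\zeta|^4-8|\zeta|^2+8)+\tO(d^{-2})$. The first two derivatives of the error are also $\tO(d^{-2})$. The correction term corresponds to applying $-\frac1{4d}\Delta^2$ to the Gaussian density. Let $p_r$ be the Gaussian density with correlation $r$. For $r$ near $\rho$ and $|x|,|y|\le2\ln d$, the conditional density of the scaled heights is thus
\[
p_r-\tfrac1{4d}(\partial_x^2+2r\partial_x\partial_y+\partial_y^2)^2p_r+\tO(d^{-2})\,p_r.
\]

For every $r$, the conditional density and its first two $x$-derivatives are at most $d^C(1-r^2)^{-3/2}$ in absolute value. By Cauchy--Schwarz, the event $|\br-\rho|>(\ln d)^2/\sqrt d$ contributes at most $e^{-\kappa(\ln d)^4}$ to their averages. This is negligible relative to $p\ge e^{-C(\ln d)^2}$. Off that event, expand to second order in $r-\rho$, using $\partial_rp_r=\partial_x\partial_yp_r$. The unconditional density is then
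\[
\tilde p=p+\frac1d\Bigl(\frac{s^2+2\beta}2\,\partial_x^2\partial_y^2-\frac14(\partial_x^2+2\rho\partial_x\partial_y+\partial_y^2)^2\Bigr)p+\tO(d^{-3/2})\,p,
\]
and the same error bound holds after one or two $x$-derivatives.

Now $k_d(x,y)=\tilde p(T(x),T(y))/(\varphi_d(T(x))\varphi_d(T(y)))$, so~\eqref{eq:T} gives the derivative bounds in (a). Equivalently,
\[
k_d(x,y)\varphi(x)\varphi(y)=\tilde p(T(x),T(y))\,T'(x)T'(y).
\]
By~\eqref{eq:T}, this substitution adds $-\frac1{4d}\bigl(\partial_x(\mathrm{He}_3(x)p)+\partial_y(\mathrm{He}_3(y)p)\bigr)$ to the expansion of $\tilde p$. Since $\mathrm{He}_3(x)p=-(\partial_x+\rho\partial_y)^3p$, the total coefficient of $1/d$ is the operator
\[
\tfrac{s^2+2\beta}2\partial_x^2\partial_y^2+\tfrac14\Bigl(\partial_x(\partial_x+\rho\partial_y)^3+\partial_y(\partial_y+\rho\partial_x)^3-(\partial_x^2+2\rho\partial_x\partial_y+\partial_y^2)^2\Bigr)
\]
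applied to $p$. Multiplying out shows that this operator is $\cD$, which proves (a).

\paragraph{The logarithmic derivative.}
Let $\alpha$ and $\alpha'$ be the latitudes, so that $\sqrt d\sin\alpha=T(x)$ and $\sqrt d\sin\alpha'=T(y)$. Then $k_d(x,y)=\E\,\cK(\theta)$, where
\[
\cos\theta=\sin\alpha\sin\alpha'+\xi\cos\alpha\cos\alpha'
\]
and $\xi$ has density proportional to $(1-\xi^2)^{(d-4)/2}$. Let $\widetilde\E$ be the expectation over $\xi$ reweighted by $\cK(\theta)$. By~\eqref{eq:lip}, $|\partial_\alpha\ln k_d|\le Cd\,\widetilde\E|\partial_\alpha\theta|$. Also
\[
|\partial_\alpha\theta|\le\min\Bigl\{1,\frac{|\alpha|+|\alpha'|}{\sin\theta}\Bigr\},\qquad\sin^2\theta\ge(1-|\xi|)\cos\alpha\cos\alpha'.
\]
The reweighting factor is at most $e^{Cd}$, so $\widetilde\E[(1-|\xi|)^{-1/2}]\le C$, just as for $\br$ above. Use the second bound on $|\partial_\alpha\theta|$ if $|\alpha|,|\alpha'|\le1$, and the first otherwise. In both cases $|\partial_\alpha\ln k_d|\le Cd\,(|\alpha|+|\alpha'|)$. For $|x|\le1$ we have $|\alpha|+|\alpha'|\le C(1+|y|)/\sqrt d$ and $|\partial_x\alpha|\le C/\sqrt d$. This proves (c). \qed

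\end{document}
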